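# Invariant kernels: rank as the price of symmetrization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaging a polynomial kernel over the symmetries of vectors, sets, point clouds or graphs makes its rank $r$ independent of the data dimension. We ask whether the averaged kernel can be evaluated much faster than its $r$ features can be listed. Under the Exponential Time Hypothesis it cannot: in all four settings there is no algorithm running in time $r^{o(1/\log\log r)}$. For degree $m$ kernels on sets and point clouds in $\mathbb R^k$, this identifies the cost as $\exp(m^{k/(k+1)})$, up to one logarithm in the exponent. The lower bound holds already for sets of real numbers, and it also gives the cost of computing digits of the invariant Gaussian kernel. The obstruction lies in the averaging, since other invariant kernels of full rank on sets and point clouds take polynomial time. On graphs, by contrast, rank and running time are tied together for every free invariant kernel.

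## 1. Introduction

Kernel methods are useful because a kernel can be far cheaper than its feature map. The polynomial kernel $(1+\langle x,y\rangle)^m$ on $\mathbb R^d$ has rank $\binom{d+m}{m}$, yet it costs only $O(d+\log m)$ operations. When the data have symmetries, the standard way to use them is to average the kernel over the group. Díaz, Drusvyatskiy, Kendrick and Thomas [1] showed that the rank then becomes independent of $d$ in the following four examples.

| Example | Space $V_d$ | Group $G_d$ |
|---|---|---|
| Vectors | $\mathbb R^d$ | $\mathfrak S_d$ permuting coordinates |
| Sets | $\mathbb R^{d\times k}$ | $\mathfrak S_d$ permuting rows |
| Point clouds | $\mathbb R^{d\times k}$ | $\mathfrak S_d\times O(k)$ |
| Graphs | symmetric $d\times d$ matrices | $\mathfrak S_d$ acting by conjugation |

Throughout, $k$ is fixed, implied constants may depend on it, and vectors are regarded as sets with $k=1$. Our main object is the *symmetrized polynomial kernel*
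$$K_m(X,Y)=\mathbb E_g\,(1+\langle X,gY\rangle)^m,$$
where $g$ is Haar distributed on $G_d$. For $d\ge 2m$ its rank is a number $r_m=\dim\mathbb R[V_d]_m^{G_d}$ that does not depend on $d$.

The evaluation procedures in [1, Section 7] list all $r_m$ features, and the resulting exponential dependence on $m$ is described there as unavoidable. This is clear for a kernel specified by an arbitrary $r_m\times r_m$ matrix. However, $K_m$ has a one-line description, and so one can ask:

> *Does the kernel trick survive symmetrization, or is the rank of the symmetrized kernel also its cost?*

### 1.1. Summary of results

Inputs are rational, and the degree $m$ is written in unary. In Theorems 1.1 and 1.2, running times omit a polynomial factor in the input length. The Exponential Time Hypothesis (ETH) asserts that 3-SAT on $n$ variables cannot be solved in time $2^{\delta n}$ for some $\delta>0$.

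**The symmetrized polynomial kernel.** Our main result is that the rank is essentially the cost.

> **Theorem 1.1 (Symmetrization costs the rank).** The following hold in each of the four examples.
>
> 1. $K_m$ can be evaluated exactly in time $r_m^{O(1)}$. For graphs we assume here that $d\le m^2$.
> 2. Evaluating $K_m$ is #P-hard, and under ETH it cannot be done in time $r_m^{o(1/\log\log r_m)}$. This remains true if $d\le m^2$, the inputs lie in the unit ball, and an additive error $m^{-Cm}$ is allowed, for a suitable constant $C$.

In terms of the degree, the bounds are as follows.

| Example | Achievable | Impossible under ETH |
|---|---|---|
| Vectors | $\exp O(\sqrt m)$ | $\exp o(\sqrt m/\log m)$ |
| Sets, point clouds | $\exp O(m^{k/(k+1)})$ | $\exp o(m^{k/(k+1)}/\log m)$ |
| Graphs, $d\le m^2$ | $\exp O(m\log m)$ | $\exp o(m)$ |

The first two rows are the substance of the theorem, and the third is easy. The same proof applies to the symmetrized Taylor features kernel $\mathbb E_g\sum_{j\le m}\langle X,gY\rangle^j/j!$. Thus the exponent $\sqrt m$ in the algorithm of [1] for that kernel is optimal up to a factor $\log m$. In statistical language, the first row gives the cost of the first $m$ moments of the permutation statistic $\sum_i x_iy_{\sigma(i)}$.

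**The symmetrized Gaussian kernel.** Since the lower bound tolerates error, it transfers to
$$\Gamma(X,Y)=\mathbb E_g\exp(-\|X-gY\|^2/2).$$

> **Theorem 1.2 (Digits of the Gaussian kernel).** Consider vectors, sets or point clouds, and put $\Phi(b)=(b/\log b)^{k/(k+1)}$. On the unit ball, $\Gamma$ can be computed with error $2^{-b}$ in time $\exp O(\Phi(b))$. Under ETH this is impossible in time $\exp o(\Phi(b)/\log b)$.

**Other invariant kernels.** Following [1], a sequence of kernels on the spaces $V_d$ is *free* if padding both arguments with zeros does not change its value. An invariant kernel of degree $m$ has *full rank* if its rank is $\dim\mathbb R[V_d]^{G_d}_m$. The next observation, a form of the classical Cauchy identity, shows that Theorem 1.1 does not follow from the size of the rank alone.

> **Proposition 1.3 (Fast kernels of full rank).** For vectors, sets and point clouds, there is a free, positive semidefinite, invariant kernel of degree $m$ and full rank that can be evaluated with $d\cdot m^{O(1)}$ arithmetic operations.

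Graphs admit no such substitute. Say that a free graph kernel with rational coefficients has *exponent* $\tau$ if it can be evaluated in time $O(d^\tau)$ on integer matrices with bounded entries. The implied constant may depend on the kernel and on the bound.

> **Theorem 1.4 (Rank versus time on graphs).** There are absolute constants $c,C>0$ such that the following hold for all sufficiently large integers $\tau$.
>
> 1. Under ETH, every free invariant graph kernel of degree $m$ and exponent $\tau$ has rank at most $(C\tau\log^2\tau)^m$.
> 2. If $m\ge2\tau\log\tau$, some positive semidefinite kernel of this kind has rank at least $(c\tau/\log\tau)^m$ for all $d\ge 2m$.

**Outline.** Section 2 proves the upper bounds and reduces the lower bounds to a question about moments. Section 3 encodes a sparse permanent by sums of small integers. Section 4 completes the proof of Theorem 1.1, and Section 5 proves Theorem 1.2. Section 6 proves Proposition 1.3 and Theorem 1.4. Two routine lemmas are proved in Appendix A.

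### 1.2. Related literature

*Computing invariant kernels.* Group-averaged kernels are studied in [2]. The permutation invariant Gaussian kernel is a permanent [3]. Its entries are positive, so it can be approximated to relative error $\varepsilon$ in randomized time polynomial in $d$ and $1/\varepsilon$ [4]. The paper [1] evaluates the symmetrized Taylor kernel on vectors with $O(md)+\exp O(\sqrt m)$ operations, and replaces it by a simpler surrogate on sets. We know of no earlier lower bound in terms of the degree for these kernels. Hardness of the general permanent does not apply directly, because the matrix $(e^{x_iy_j})$ has only $2d$ parameters.

*Hard symmetric polynomials.* The closest earlier work is that of Curticapean, Limaye and Srinivasan [5], who proved that some monomial symmetric polynomials are VNP-hard. Bläser, Curticapean, Dutta and Jindal [6] study which of these polynomials are hard. We borrow from [5] and [7] the idea of treating power sums as free parameters, so that perfect matchings appear in the power-sum expansion. If $n$ vertices receive integer labels with distinct pairwise sums, the labels add up to $\Omega(n^3)$. For vectors, such labels could give a lower bound of at most $\exp O(m^{1/3})$. Our new ingredients are labels of nearly linear size, a numerically stable passage to the kernel that loses only a constant factor in the degree, and a way to undo the average over $O(k)$.

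*Routing and treewidth.* Lower bounds that lose one logarithm through routing go back to Marx [8], and Beneš networks are used for this purpose in [9]. Hardness of expressive graph kernels was observed in [10]. Theorem 1.4 combines Marx's theorem and the tensoring argument of Curticapean, Dell and Marx [11] with a count of multigraphs.

## 2. Symmetrized kernels and their moments

Define the *moments* $M_j(X,Y)=\mathbb E_g\langle X,gY\rangle^j$, so that $K_m=\sum_j\binom mjM_j$. These are polynomials, and we also evaluate them at complex arguments, extending $\langle\cdot,\cdot\rangle$ bilinearly. We write $(d)_n=d(d-1)\cdots(d-n+1)$. The next two lemmas are proved in Appendix A.

**Lemma 2.1 (Size of the rank).** *The kernel $K_m$ has full rank. We have $\log r_m=\Theta(m^{k/(k+1)})$ for sets and point clouds, and $\log r_m=\Theta(m\log m)$ for graphs.*

**Lemma 2.2 (Haar integrals).** *The averages over $O(k)$ of the monomials of degree at most $m$ in the matrix entries are rational, and can be computed in time $m^{O(1)}$.*

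### 2.1. Proof of Theorem 1.1(1)

Consider sets first, and let $x_1,\dots,x_d$ be the rows of $X$. For a multiset $\Lambda=\{\alpha_1,\dots,\alpha_\ell\}$ of nonzero vectors in $\mathbb N^k$, put
$$\mathsf m_\Lambda(X)=\sum_{\iota:[\ell]\hookrightarrow[d]}\ \prod_{i=1}^\ell x_{\iota(i)}^{\alpha_i},\qquad p_\alpha(X)=\sum_{i=1}^dx_i^\alpha .$$
There are $r_m$ such multisets of total degree $|\Lambda|\le m$. Let $\eta(\Lambda)$ be the product of the factorials of the multiplicities in $\Lambda$. The multinomial theorem gives
$$M_j(X,Y)=\sum_{|\Lambda|=j,\ \ell\le d}\frac{j!}{\eta(\Lambda)\,(d)_\ell\,\prod_i\alpha_i!}\ \mathsf m_\Lambda(X)\,\mathsf m_\Lambda(Y).$$
Moreover,
$$\mathsf m_{\Lambda\cup\{\alpha\}}=p_\alpha\,\mathsf m_\Lambda-\sum_{i=1}^\ell\mathsf m_{\Lambda_i},\tag{1}$$
where $\Lambda_i$ is obtained from $\Lambda$ by replacing $\alpha_i$ with $\alpha_i+\alpha$. Recursion on $\ell$ therefore computes $M_0,\dots,M_m$ with $(d+r_m)m^{O(1)}$ operations on numbers of polynomial length.

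For point clouds, run the same computation on $(X,YQ)$, where $Q$ is a matrix of indeterminates, and apply Lemma 2.2. By Lemma 2.1 the time is again $r_m^{O(1)}$.

For graphs, expand $\langle X,gY\rangle^j$ into $d^{2j}$ terms. Each involves at most $2j$ values of the permutation, so it can be averaged directly. The total time is $d^{O(m)}$, which is $r_m^{O(1)}$ when $d\le m^2$. ∎

### 2.2. From real kernel values to complex moments

We will use the following consequence of Lagrange's formula.

**(I)** Let a polynomial have $O(1)$ variables and degree at most $m$ in each, and let $m^{-O(1)}\le h\le1$. Its coefficients are linear combinations of its values on the grid $\{0,h,\dots,mh\}^{O(1)}$, with explicit weights of size $m^{O(m)}$.

An *$(m,A)$-moment oracle* returns $M_j(X,Y)$ with error at most $m^{-Am}$ whenever $j\le m$, $d\le m^2$, and the entries of $X,Y$ are complex numbers of modulus at most $m^A$. On this domain $M_j$ has Lipschitz constant $m^{O(m)}$. Irrational arguments may therefore be rounded to $O(m\log m)$ bits.

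**Lemma 2.3 (Extrapolation).** *For each $A$ there is a $C$ with the following property. Given an oracle for $K_m$ on the real unit ball, for $d\le m^2$ and with error $m^{-Cm}$, one can simulate an $(m,A)$-moment oracle in time $m^{O(1)}$.*

*Proof.* Write $X=X'+iX''$ and $Y=Y'+iY''$, and consider the polynomial
$$P(a,a',b,b')=K_m(aX'+a'X'',\ bY'+b'Y'').$$
For a suitable $h=m^{-O(1)}$, both arguments lie in the unit ball at all points of the grid in (I). We thus obtain the coefficients of $P$ with error $m^{O(m)-Cm}$, where the implied constant does not depend on $C$. The homogeneous part of $P$ of degree $2j$, evaluated at $(1,i,1,i)$, is $\binom mjM_j(X,Y)$. ∎

For the Taylor features kernel, replace $\binom mj$ by $1/j!\ge m^{-m}$.

## 3. Encoding a permanent by small integers

Our source of hardness is the following result.

**Fact 3.1** (Valiant [12]; Dell et al. [13, Theorem 1.3]). *Computing the permanent of a matrix with entries in $\{-1,0,1\}$ is #P-hard. Under ETH it cannot be done in time $2^{o(\nu)}$, where $\nu$ is the number of nonzero entries.*

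We rewrite such a permanent as a sum over pairings in which the weight of a pair depends only on the sum of two labels. The size of the labels determines the final exponent.

**Lemma 3.2 (Short labels).** *Let $W$ be a square matrix with entries in $\{-1,0,1\}$, with $\nu\ge2$ nonzero entries and no zero row or column. In polynomial time one can construct*

- *an integer $N=\Theta(\nu\log\nu)$ and distinct labels $\beta_1,\dots,\beta_n\in\{1,\dots,N\}$, with $n$ even,*
- *a function $h:\mathbb N\to\{0\}\cup\{\pm\omega^j:0\le j\le N\}$, where $\omega$ is an indeterminate, with $h(\beta_v)=0$ for all $v$,*
- *an integer $T$,*

*such that $\operatorname{per}W$ is the coefficient of $\omega^T$ in*
$$H(\omega)=\sum_{\text{pairings }\mathcal P\text{ of }[n]}\ \prod_{\{v,w\}\in\mathcal P}h(\beta_v+\beta_w).$$

*Proof.* **Step 1: a layered graph.** Number the nonzero entries $0,\dots,\nu-1$ row by row. Let $\pi(a)$ be the number that entry $a$ receives when they are numbered column by column. Let $P=2^D$ be the least power of two with $P\ge\nu$, and extend $\pi$ to a permutation of $\{0,\dots,P-1\}$.

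By Beneš's theorem [14], $\pi$ is a composition of $2D-1$ permutations, the $\ell$-th of which changes only one binary digit, in a place $c_\ell$ depending only on $\ell$. The factorization can be found in polynomial time.

We build a weighted graph whose vertices have the form $(\ell,a)$, with *layer* $0\le\ell\le2D+1$ and *position* $0\le a<P$.

- For each entry $a$, follow the factorization to obtain a path from $(1,a)$ to $(2D,\pi(a))$, called a *wire*. Its first edge has weight equal to the entry. The wires are vertex disjoint.
- If entries $a$ and $a+1$ lie in the same row, add a vertex $(0,a)$ adjacent to $(1,a)$ and $(1,a+1)$.
- If the entries numbered $a$ and $a+1$ in the column order lie in the same column, add a vertex $(2D+1,a)$ adjacent to $(2D,a)$ and $(2D,a+1)$.

All unspecified weights are $1$. The number $n$ of vertices is even, since $W$ is square.

A wire has an even number of vertices, and its interior vertices have degree two. A perfect matching therefore uses either all its odd-numbered edges, in which case we call the wire *on*, or all its even-numbered edges, which leave both endpoints to be matched elsewhere.

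The vertices of layers $0$ and $1$ belonging to one row form a path that begins and ends in layer $1$. Hence exactly one wire of that row is on, and the rest of this path is then matched uniquely. The same holds for columns. The weighted number of perfect matchings is thus $\operatorname{per}W$.

**Step 2: types.** For $1\le\ell<2D$, the wire edge from $(\ell,a)$ to the next layer has displacement in $\{0,\pm2^{c_\ell}\}$ and weight $\pm1$. Record these six possibilities as the *type* $\kappa\in\{0,\dots,5\}$ of the vertex. Give all other vertices type $0$.

The weight between a vertex $(\ell,a)$ of type $\kappa$ and any vertex $(\ell+1,a')$ is now an explicit function $f_\ell(\kappa,a'-a)\in\{-1,0,1\}$, with non-edges having weight $0$. For $\ell=0$ it is the indicator of $a'-a\in\{0,1\}$. For $\ell=2D$ it is the indicator of $a'-a\in\{-1,0\}$.

**Step 3: labels.** Write integers with five digits, least significant first. The radices are $5,11,11,2P+1$, and the last digit is unbounded. Give a vertex $(\ell,a)$ of type $\kappa$ the label
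$$(1,\kappa,0,a,\ell)\quad\text{if $\ell$ is even},\qquad(2,0,\kappa,P-a,\ell)\quad\text{if $\ell$ is odd}.$$
The labels are distinct and at most $N=605(2P+1)(2D+2)$. Adding two of them produces no carries.

If $z$ has digits $(3,\kappa,\kappa',P+\delta,2\ell+1)$ with $\kappa,\kappa'\le5$ and $0\le\ell\le2D$, put
$$h(z)=\omega^{(2\ell+1)^2}\cdot\begin{cases}f_\ell(\kappa,-\delta)&\text{if $\ell$ is even},\\ f_\ell(\kappa',\delta)&\text{if $\ell$ is odd}.\end{cases}$$
Put $h(z)=0$ otherwise. In particular, $h$ vanishes on every label.

Write $\ell_v$ for the layer of $v$. If $h(\beta_v+\beta_w)\neq0$, then $\ell_v-\ell_w$ is odd and the exponent of $\omega$ is $(\ell_v+\ell_w)^2$. A pairing that contributes to $H$ therefore has exponent
$$\sum_{\{v,w\}}(\ell_v+\ell_w)^2=2\sum_v\ell_v^2-\sum_{\{v,w\}}(\ell_v-\ell_w)^2\ \le\ 2\sum_v\ell_v^2-\frac n2=:T.$$
Equality holds exactly when every pair joins consecutive layers. For such a pair, the coefficient of $h(\beta_v+\beta_w)$ is the weight between $v$ and $w$. Step 1 completes the proof. ∎

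## 4. The four examples

### 4.1. Vectors and sets

Let $Y$ have rows $y_1,\dots,y_n$ followed by $d-n$ zero rows, and put $y_I=\sum_{v\in I}y_v$. For an entire function $s$ on $\mathbb C^k$, define
$$F_s(t)=\sum_{\mathcal P}\ \prod_{I\in\mathcal P}(-1)^{|I|-1}(|I|-1)!\ s(ty_I),$$
where $\mathcal P$ runs over all set partitions of $[n]$.

For $X\in\mathbb C^{d\times k}$, put $s_X(u)=\sum_ie^{\langle x_i,u\rangle}$. Möbius inversion on the partition lattice gives
$$F_{s_X}(t)=\sum_{\iota:[n]\hookrightarrow[d]}\ \prod_{v}e^{t\langle x_{\iota(v)},y_v\rangle}=(d)_n\sum_{j\ge0}M_j(X,Y)\frac{t^j}{j!}.\tag{2}$$

**Illustration.** Take $n=4$, abbreviate $s(y_I)$ to $s_I$, and suppose $s$ vanishes at each $y_v$. Then
$$F_s(1)=s_{12}s_{34}+s_{13}s_{24}+s_{14}s_{23}-6s_{1234}.$$
The part of highest degree in $s$ is a sum over pairings.

We want to prescribe $s$ freely. The next lemma allows this, by letting $m$ ordinary points imitate one point of arbitrary complex multiplicity.

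**Lemma 4.1 (Complex multiplicities).** *For each $\theta\in\mathbb C$ there are $z_1,\dots,z_m\in\mathbb C$ with $|z_i|\le2\max(1,|\theta|)$ and $\sum_iz_i^j=\theta$ for $1\le j\le m$.*

*Proof.* Let the $z_i$ be the roots of $\sum_{j=0}^m(-1)^j\binom\theta jz^{m-j}$. Then $\prod_i(1-z_it)\equiv(1-t)^\theta$ modulo $t^{m+1}$. Taking logarithms gives the power sums. Since $|\binom\theta j|\le\max(1,|\theta|)^j$, the leading term of the polynomial dominates the rest when $|z|>2\max(1,|\theta|)$. ∎

These roots can be approximated to polynomially many bits in polynomial time [15].

**Proposition 4.2.** *For $W$ as in Lemma 3.2, one can compute $\operatorname{per}W$ in polynomial time using an $(m,3)$-moment oracle for sets, where $m=\Theta\big((\nu\log\nu)^{(k+1)/k}\big)$.*

*Proof.* We may assume that $\nu$ is large. Take the data of Lemma 3.2 and set
$$B=\lceil(N+1)^{1/k}\rceil,\qquad L=2B,\qquad m=40kBN,\qquad d=mL^k.$$
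Then $m$ has the stated order. Also $L^k=O(N)=o(m)$, so $n\le d\le m^2$.

Let $y_v\in\{0,\dots,B-1\}^k$ be the vector of base $B$ digits of $\beta_v$. Let $\mathcal B=\{0,\dots,L-1\}^k$, and write $[u]=\sum_iu_iB^{i-1}$ for $u\in\mathcal B$. The vectors $y_v$ and $y_v+y_w$ are nonzero elements of $\mathcal B$, and $[y_v+y_w]=\beta_v+\beta_w$.

**Step 1: choosing $s$.** For complex numbers $\lambda,\omega$ of modulus one, Fourier inversion gives a function
$$s(u)=\sum_{a\in\mathcal B}\theta_ae^{\langle\xi_a,u\rangle},\qquad \xi_a=\frac{2\pi i\,a}{L},\qquad|\theta_a|\le d,$$
with $s(0)=d$ and $s(u)=\lambda\,h([u])$ for $u\in\mathcal B\setminus\{0\}$.

By periodicity, every $s(y_I)$ is either $d$ or $\lambda$ times a value of $h$. Hence $F_s(1)$ is a polynomial in $\lambda$ and $\omega$, of degree at most $N^2$ in each.

A partition with a singleton contributes zero, because $h(\beta_v)=0$. Every other partition has at most $n/2$ blocks, with equality only for pairings. The coefficient of $\lambda^{n/2}$ is therefore $(-1)^{n/2}H(\omega)$, and
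$$[\lambda^{n/2}\omega^T]\,F_s(1)=(-1)^{n/2}\operatorname{per}W.$$
We can extract this coefficient by averaging over roots of unity of order $N^2+1$, which does not amplify errors. It suffices to compute each value $F_s(1)$ with error less than $1/3$.

**Step 2: truncation.** We have $\sum_a|\theta_a|\le m^3$ and $|\langle\xi_a,y_v\rangle|\le2\pi kB$. Also $\sum_{\mathcal P}\prod_I(|I|-1)!=n!$. For $|t|=2$ it follows that
$$|F_s(t)|\le n!\,m^{3n}e^{4\pi kBn}\le e^{O(N\log N)}e^{\pi m/10}\le2^{m/2}.$$
The last step uses $N\log N=o(m)$ and $\pi/10<\frac12\log2$. By Cauchy's estimate, the Taylor polynomial of $F_s$ of degree $m$ differs from $F_s$ at $t=1$ by at most $2^{-m/2}$.

**Step 3: choosing $X$.** For each $a\in\mathcal B$, apply Lemma 4.1 to $\theta_a$ to obtain $z_{a,1},\dots,z_{a,m}$. Let $X$ have the $d$ rows $z_{a,i}\,\xi_a$. Its entries have modulus at most $4\pi d\le m^3$.

For $1\le j\le m$, the homogeneous part of $s_X$ of degree $j$ is $\sum_a\theta_a\langle\xi_a,u\rangle^j/j!$, which is also that of $s$. Moreover $s_X(0)=d=s(0)$. Thus $F_s$ and $F_{s_X}$ have the same Taylor polynomial of degree $m$. By (2),
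$$\Big|F_s(1)-(d)_n\sum_{j\le m}\frac{M_j(X,Y)}{j!}\Big|\le2^{-m/2}.$$
Since $(d)_n\le m^{2n}\le m^m$, the accuracy of the oracle is sufficient. ∎

In this reduction, Lemma 2.1 gives
$$\frac{\log r_m}{\log\log r_m}=\Theta\Big(\frac{m^{k/(k+1)}}{\log m}\Big)=\Theta(\nu).\tag{3}$$
By Lemma 2.3, an algorithm running in time $r_m^{o(1/\log\log r_m)}$ would compute $\operatorname{per}W$ in time $2^{o(\nu)}$. Fact 3.1 now proves both assertions of Theorem 1.1(2) for vectors and sets.

### 4.2. Point clouds

We undo the average over $O(k)$ while increasing the degree by only a constant factor. Number the entries of $Q\in O(k)$ as $Q_1,\dots,Q_{k^2}$, and put
$$w(Q)=\prod_{c=1}^{k^2}Q_c^{\,2c(m+1)}.$$

**Lemma 4.3 (Recovering the value at the identity).** *For each $j\le m$ one can compute, in time $m^{O(1)}$, rational numbers $\varphi_\alpha$ of size $m^{O(m)}$ such that*
$$f(I)=\sum_{|\alpha|=j}\varphi_\alpha\,\mathbb E_Q\big[w(Q)\,Q^\alpha f(Q)\big]$$
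*for every complex homogeneous polynomial $f$ of degree $j$ in the entries of $Q$.*

*Proof.* All function norms are taken on $O(k)$. Put $\mu(f)=\max_{|\alpha|=j}|\mathbb E[wQ^\alpha f]|$.

The functions $f$ form a translation invariant space of dimension at most $R=(m+1)^{k^2}$. The sum of the squared moduli of an orthonormal basis of such a space is constant. Hence $\|f\|_\infty^2\le R\|f\|_2^2$.

The probability that some entry of $Q$ has modulus less than $\eta$ is $O(\eta)$. Choose $\eta=m^{-O(1)}$ so that it is at most $1/(2R)$. This event carries at most half of $\|f\|_2^2$. Since $w\ge0$ and $\deg w=O(m)$, we get
$$\mathbb E[w|f|^2]\ge\tfrac12\eta^{\deg w}\|f\|_2^2\ge m^{-O(m)}\|f\|_2^2 .$$

Next, $f$ is a sum of matrix coefficients of the irreducible constituents of $(\mathbb C^k)^{\otimes j}$, each of which has dimension at most $k^j$. By Schur orthogonality we can write $f(Q)=\operatorname{tr}(SQ^{\otimes j})$ on $O(k)$, with $\|S\|_F^2\le k^j\|f\|_2^2$. So $\bar f$ is a combination of monomials of degree $j$ whose coefficients have absolute sum at most $k^{2j}\|f\|_2$. Therefore
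$$\mathbb E[w|f|^2]\le k^{2j}\|f\|_2\,\mu(f).$$

Together these estimates give $|f(I)|\le m^{O(m)}\mu(f)$. By the Hahn–Banach theorem, the required identity has a solution $\varphi$ with $\|\varphi\|_1\le m^{O(m)}$. Letting $f$ range over monomials turns the identity into a rational linear system of polynomial size, which can be formed by Lemma 2.2. Its solution of least Euclidean norm has the stated properties. ∎

**Proposition 4.4.** *There are a constant $A$ and a degree $m'=\Theta(m)$ such that an $(m',A)$-moment oracle for point clouds simulates an $(m,3)$-moment oracle for sets in polynomial time.*

*Proof.* Given $X,Y$ and $j\le m$, put $f(Q)=M_j^{\rm set}(X,YQ)$. We want $f(I)$.

Fix $\alpha$ with $|\alpha|=j$, and put $a_c=2c(m+1)+\alpha_c$. These integers are distinct and larger than $m$. Put
$$J=j+\sum_ca_c\ \le\ m':=2m+k^2(k^2+1)(m+1).$$
For each $c$, where $Q_c$ is the entry in position $(p,q)$, append the row $s_ce_q$ to $X$ and the row $t_ce_p$ to $Y$. Call these rows *anchors*, and call the enlarged matrices $X',Y'$. They have $d+k^2\le m'^2$ rows.

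Consider the coefficient of $\prod_c(s_ct_c)^{a_c}$ in $M_J^{\rm cloud}(X',Y')$. For a fixed permutation, the multinomial expansion assigns an exponent to each matched pair of rows, and these exponents sum to $J$. In a contributing term, the pair containing anchor $c$ of $X'$ has exponent $a_c$. The pairs containing the other rows of $X'$ thus have exponents summing to $j\le m$.

The pair containing anchor $c$ of $Y'$ has exponent $a_c>m$, so it contains an anchor of $X'$. Since the $a_c$ are distinct, this is anchor $c$. Hence only permutations that match corresponding anchors contribute, and the coefficient equals
$$\frac{d!}{(d+k^2)!}\cdot\frac{J!}{j!\prod_ca_c!}\cdot\mathbb E_Q\big[w(Q)\,Q^\alpha f(Q)\big].$$

We recover this coefficient by (I), using $2k^2$ variables, and then apply Lemma 4.3. Errors grow by a factor $m^{O(m)}$ that does not depend on $A$, so a large constant $A$ suffices. ∎

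Since $m'=\Theta(m)$, equation (3) also holds for the point cloud rank $r_{m'}$. This proves Theorem 1.1(2) for point clouds.

### 4.3. Graphs

Let $X$ be the adjacency matrix of a simple graph on $m$ vertices, and let $Y$ be that of the $m$-cycle. Then $S=\langle X,gY\rangle/2$ takes values in $\{0,\dots,m\}$, and
$$m!\;\mathbb E\binom Sm=m!\;\mathbb P(S=m)=2m\cdot\#\{\text{Hamiltonian cycles}\}.$$
The left side is a linear combination of $M_0,\dots,M_m$ with coefficients of size $m^{O(m)}$. Counting Hamiltonian cycles is #P-hard, and under ETH their existence cannot be decided in time $2^{o(m)}$ [16]. Since $\log r_m/\log\log r_m=\Theta(m)$, Lemma 2.3 completes the proof of Theorem 1.1. ∎

## 5. Proof of Theorem 1.2

For $X,Y$ in the unit ball we have $|M_j(X,Y)|\le1$ and
$$e^{(t^2\|X\|^2+\|Y\|^2)/2}\,\Gamma(tX,Y)=\sum_{j\ge0}M_j(X,Y)\frac{t^j}{j!}.\tag{4}$$
For the upper bound, take $t=1$ and truncate at the least $m$ with $m!\ge2^{b+2}$. Then $m=O(b/\log b)$, and Section 2.1 applies.

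For the lower bound, let $C$ be the constant of Theorem 1.1. Given a large $m$, put $q=\lceil C+4\rceil m$ and $b=\lceil\log_2q!\rceil$. Evaluating $\Gamma$ with error $2^{-b}$ gives the degree $q$ Taylor polynomial of (4) at $t=0,1/q,\dots,1$ with error at most $5/q!$.

The absolute values of all coefficients of the Lagrange basis polynomials for these nodes sum to at most
$$\sum_{i=0}^q\frac{(2q)^q}{i!\,(q-i)!}=\frac{(4q)^q}{q!}\le(4e)^q.$$
We therefore obtain $K_m=\sum_j\binom mjM_j$ with error at most
$$2^m\,m!\cdot\frac{5(4e)^q}{q!}\le m^{-Cm}.$$
Since $b=\Theta(m\log m)$, we have $\Phi(b)/\log b=\Theta(m^{k/(k+1)}/\log m)$. The claim follows from Theorem 1.1(2). ∎

## 6. Other invariant kernels

### 6.1. Proof of Proposition 1.3

For sets, define $C_j(X,Y)$ by
$$\sum_{j\ge0}C_jt^j=\prod_{i,i'}\frac1{1-t\langle x_i,y_{i'}\rangle}=\exp\Big(\sum_{a\ge1}\frac{P_at^a}{a}\Big),\qquad P_a=\sum_{|\alpha|=a}\binom a\alpha p_\alpha(X)\,p_\alpha(Y).$$
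Let $\mathcal C=C_0+\dots+C_m$. Zero rows do not change $\mathcal C$, so it is free. Expanding the exponential gives
$$\mathcal C(X,Y)=\sum_{|\Lambda|\le m}c_\Lambda\,p_\Lambda(X)\,p_\Lambda(Y),\qquad c_\Lambda>0,\quad p_\Lambda=\prod_{\alpha\in\Lambda}p_\alpha.$$
By (1), the $p_\Lambda$ span the invariants of degree at most $m$. Hence $\mathcal C$ is positive semidefinite and has full rank. The recursion $jC_j=\sum_{a=1}^jP_aC_{j-a}$ evaluates it with $O(dm^k+m^2)$ operations.

For point clouds, take $\mathbb E_Q\,\mathcal C(X,YQ)$. Since $\mathcal C(XQ,YQ)=\mathcal C(X,Y)$, this kernel equals $\sum_\Lambda c_\Lambda p_\Lambda^*(X)p_\Lambda^*(Y)$, where $*$ denotes the average over $O(k)$. It is therefore free, positive semidefinite and of full rank. To evaluate it, run the recursion with $Q$ indeterminate and apply Lemma 2.2. ∎

### 6.2. Proof of Theorem 1.4

Multigraphs in this section may have loops, have no isolated vertices, and are counted up to isomorphism. Put
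$$\hom_F(X)=\sum_{\phi:V(F)\to[d]}\ \prod_{uv\in E(F)}X_{\phi(u)\phi(v)}.$$
These polynomials are unchanged by zero padding, and they are triangular with respect to the orbit sums of monomials. Those with at most $m$ edges thus form a basis of the invariants of degree at most $m$ when $d\ge2m$. By [1, Section 5], a free invariant kernel has the form
$$K(X,Y)=\sum_{F,F'}C_{FF'}\hom_F(X)\hom_{F'}(Y),$$
with coefficients independent of $d$.

**Fact 6.1** (Marx [8], in the form given in [17]). *Under ETH there is an absolute $\gamma>0$ such that, for every fixed graph of treewidth $t\ge2$, binary constraint satisfaction problems with that constraint graph and domain $D$ cannot be decided in time $O(|D|^{\gamma t/\log t})$.*

**Lemma 6.2 (Counting by treewidth).** *For $w\ge3$, there are at most $(O(w\log w))^m$ multigraphs with at most $m$ edges and treewidth less than $w$.*

*Proof.* Let $T(m)$ count those with exactly $m$ edges. Choosing a multiset of edges on $2m$ vertices gives
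$$T(m)\le\binom{5m^2}{m}\le(5em)^m.\tag{5}$$
A multigraph of treewidth less than $w$ has branchwidth at most $w$ [18]. If $m\ge2$, its edges therefore split into two parts, of sizes $m_1,m_2\le2m/3$, that share at most $w$ vertices. There are at most $(m^2+1)^w$ ways to glue two such parts. Hence
$$\log T(m)\le\max_{m_1,m_2}\big(\log T(m_1)+\log T(m_2)\big)+4w\log m.$$

Iterate until all parts have at most $b=\lceil w\log w\rceil$ edges. By (5), the final parts contribute at most $m\log(5eb)$. The intermediate parts with sizes in $(1.5^ib,\,1.5^{i+1}b]$ are disjoint, so the gluing terms add up to at most
$$\sum_{i\ge0}\frac{m}{1.5^ib}\cdot4w\log(1.5^{i+1}b)=O(m).$$
Summing over the number of edges completes the proof. ∎

*Proof of Theorem 1.4(1).* Suppose $C_{FF'}\ne0$. The polynomials $\hom_F$ are multiplicative under Kronecker products, so
$$K(X\otimes Z,Y)=\sum_{F_1,F_2}C_{F_1F_2}\hom_{F_1}(X)\hom_{F_1}(Z)\hom_{F_2}(Y).$$
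Here $Z$ and $Y$ are symmetric $2m\times2m$ matrices, and $Y$ is padded with zeros. The products $\hom_{F_1}(Z)\hom_{F_2}(Y)$ are linearly independent. A fixed finite list of integer pairs $(Z,Y)$ therefore isolates $\hom_F(X)$, in time $O(d^\tau)$ when $X$ has entries in $\{0,1\}$.

Let $F_0$ be the simple graph underlying $F$, and take a constraint problem on $F_0$ with domain $D$. Form the graph on $V(F_0)\times D$ whose edges are the pairs allowed by the constraints. Let $X$ be its adjacency matrix plus the identity.

By inclusion–exclusion over the classes $\{v\}\times D$, we can count the maps $\phi$ of nonzero weight that meet every class. Such a map induces a bijection of $V(F_0)$ taking edges to edges, that is, an automorphism. So such a map exists exactly when the problem has a solution.

Fact 6.1 now forces $F$ to have treewidth $O(\tau\log\tau)$. The rank of $K$ is at most the number of nonzero rows of $(C_{FF'})$, and Lemma 6.2 gives the bound. ∎

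*Proof of Theorem 1.4(2).* Put $v=\lfloor m/\log\tau\rfloor\ge2\tau$. Take a path on $v$ vertices, double its edges, and attach a loop at one end. Add $m'=m-2v+1$ distinct chords joining vertices at distance between $2$ and $\tau-2$ along the path.

The doubled path and the loop identify every vertex, so different choices of chords give nonisomorphic multigraphs. At least $v\tau/3$ chords are available, and $m'\ge m(1-2/\log\tau)$. The number of multigraphs obtained is thus at least
$$\Big(\frac{v\tau}{3m}\Big)^{m'}\ge\Big(\frac{\tau}{6e^2\log\tau}\Big)^m.$$
For each of them, dynamic programming along the path computes $\hom_F$ with $O(d^{\tau-1})$ operations on integers of $O(\log d)$ bits. The kernel $\sum_F\hom_F(X)\hom_F(Y)$ has the required properties. ∎

## 7. Conclusion

Under ETH, averaging over the group removes the kernel trick: listing the invariant features is close to the best way to evaluate the averaged kernel accurately. For sets and point clouds, one can keep the function space and regain polynomial time by changing the kernel. For graphs, no free kernel allows this.

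Two limitations remain. The exponents in Theorems 1.1 and 1.2 differ by a logarithm, which for sets and point clouds comes entirely from the depth of the routing network in Lemma 3.2. Also, these lower bounds concern high accuracy, and they do not rule out coarse estimates obtained by sampling the group.

## Appendix A. Proofs from Section 2

### A.1. Proof of Lemma 2.1

In orthonormal coordinates, $(1+\langle X,Y\rangle)^m=\sum_{|a|\le m}c_aX^aY^a$ with all $c_a>0$. The action is orthogonal, so averaging in one argument is the same as averaging in both. The averaged monomials span the invariants, and hence $K_m$ has full rank.

For sets, $r_m$ counts multisets of nonzero vectors in $\mathbb N^k$ of total degree at most $m$. For $0<\delta\le1$,
$$r_m\le e^{\delta m}\prod_{\alpha\ne0}(1-e^{-\delta|\alpha|})^{-1}=\exp\big(\delta m+O(\delta^{-k})\big).$$
Taking $\delta=m^{-1/(k+1)}$ gives the upper bound. If $kL^{k+1}\le m$, every subset of $\{1,\dots,L\}^k$ is counted, so $r_m\ge2^{L^k}$. This gives the lower bound.

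Point cloud invariants are set invariants, so they obey the same upper bound. For the lower bound, let $U$ be the space of set invariants of degree at most $\lfloor m/2\rfloor$. Vanishing on one $O(k)$-orbit imposes at most $R=(m+1)^{k^2}$ linear conditions on $U$. As long as $(i-1)R<\dim U$, choose a nonzero $f_i\in U$ vanishing on the orbits of $X_1,\dots,X_{i-1}$, and a point $X_i$ with $f_i(X_i)\ne0$. The invariants $\mathbb E_Qf_i(XQ)^2$, evaluated at these points, form a nonsingular triangular matrix. Hence $r_m\ge\dim U/R$.

For graphs, $r_m$ counts multigraphs with at most $m$ edges and no isolated vertices. The count in (5), which does not use treewidth, gives $r_m\le m^{O(m)}$. Simple graphs with $m$ edges on $v=\lfloor m/2\rfloor$ vertices give $r_m\ge\binom{v(v-1)/2}{m}/v!=m^{\Omega(m)}$. ∎

### A.2. Proof of Lemma 2.2

Let $O(k)$ act by left multiplication on polynomials of degree at most $m$ in a $k\times k$ matrix. This space has dimension $m^{O(1)}$. Consider the operators given by the standard basis of $\mathfrak{so}(k)$, together with $1-\rho$, where $\rho$ is a coordinate reflection. They have integer matrices in the monomial basis.

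By complete reducibility, Haar averaging is the projection onto their common kernel along the sum of their images. It can therefore be computed by rational linear algebra in polynomial time. Evaluating the projection of a monomial at the identity matrix gives its integral. ∎
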